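# An Elementary Analysis of All-Pairs Shadow Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** The All-Pairs protocol of Hearth, Flynn, Chandran and Laumann estimates few-body observables of hard-core bosons or fermions with one layer of number-conserving gates. Its original analysis diagonalizes the measurement channel using representations of the symmetric group. We prove the same guarantees for the same estimator without diagonalizing the channel. At fixed particle number, the inverse channel does not enlarge the support of an observable, and it is close to a product of single-site maps. The first fact reduces post-processing to one small linear system. The second gives the sample complexity, with an explicit finite-size threshold and the optimal exponential rate in the number of $Z$ operators.

---

Classical shadows predict many properties of a quantum state from a single record of randomized measurements [1]. For qubits, independent single-site rotations give access to all few-body observables. When particle number is conserved, such rotations are only phases, and they reveal nothing about hopping.

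Hearth, Flynn, Chandran and Laumann overcame this obstruction with the All-Pairs protocol [2]. The $V$ sites are paired at random, each pair receives a random number-conserving gate, and all occupations are measured. Their main result is that the protocol is tomographically complete, and that a few-body observable needs polynomially many samples and linear post-processing time.

Their analysis fixes the number $n_z$ of $Z$ operators in a string. The channel spreads these operators over the whole system. Inverting it then takes Young symmetrizers, closed-form eigenvalues, a conversion between eigenvalues and swap amplitudes, and a resummation over distant sites.

In this article we fix the number of *particles* instead. The distant sites then collapse to one known number, and those four steps become unnecessary. The sample complexity follows by guessing a product form for the inverse and absorbing the error. Table I compares the results.

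| Analysis | One-time cost | Cost per sample | Sample complexity factor from $Z$'s | Regime for that factor |
|---|---|---|---|---|
| Ref. [2] | $n_z^3$ | $V+n_z4^{n_z}$ | $(9/4)^{n_z}$ | $V\to\infty$ at fixed $n_z$ |
| This work | none | $V+n_z^4$ | $\frac94(25/16)^{n_z-1}$ | $V\ge100\,n_z^2$ |
| This work | none | $V+n_z^4$ | $20^{n_z}$ | all $V$ |

*Table I. Resources for a string with $n_z\ge1$ and $n_+$ creation operators. In each row, the sample complexity is $(3/2)^{n_+}V^{n_+}/n_+!$ times the factor shown.*

We begin with the notation and the precise statement. We then rederive from Ref. [2] the two-site rules and the reduction to strings of $Z$'s. After that we invert the channel and bound the shadow norm. The Supplemental Material contains the remaining calculations. No result from the literature is assumed.

***Background and Notation —*** A run with unitary $U$ and outcome $\mathbf b$ records the projector $\Pi=U^\dagger|\mathbf b\rangle\langle\mathbf b|U$. Write $\langle O\rangle_\Pi=\operatorname{Tr}[\Pi O]$ and define

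$$
\mathcal M[O]=\mathbb E_U\sum_{\mathbf b}\langle O\rangle_\Pi\,\Pi,
\qquad
\mathcal Q[O]=\mathbb E_U\sum_{\mathbf b}|\langle O\rangle_\Pi|^2\,\Pi. \tag{1}
$$

In a state $\rho$, the random variable $\langle O\rangle_\Pi$ has mean $\operatorname{Tr}\rho\mathcal M[O]$ and mean square $\operatorname{Tr}\rho\mathcal Q[O]$. The shadow estimator $\hat S=\langle\mathcal M^{-1}[S]\rangle_\Pi$ is therefore unbiased. Its shadow norm is

$$
\|S\|_{\rm s}^2=\max_\rho\mathbb E|\hat S|^2=\big\|\mathcal Q[\mathcal M^{-1}[S]]\big\|_\infty, \tag{2}
$$

and $\|S\|_{\rm s}^2/\varepsilon^2$ samples give standard error at most $\varepsilon$. As a maximum of $L^2$ norms, $\|\cdot\|_{\rm s}$ obeys the triangle inequality.

Let $S\in\{I,Z,a^\dagger,a\}^{\otimes V}$, where $Z=1-2a^\dagger a$. Suppose $S$ has $n=n_+$ factors $a^\dagger$, equally many factors $a$, and $k=n_z$ factors $Z$. Note that $\|S\|_\infty=1$.

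**Theorem.** *The All-Pairs protocol for hard-core bosons or spinless fermions has the following properties.*

1. *$\mathcal M$ is invertible on number-conserving operators.*
2. *Each sample of $\hat S$ can be computed exactly in $O(V+k^4)$ arithmetic operations.*
3. *If $V\ge100k^2$, then*

$$
\|S\|_{\rm s}^2\le\left(\frac32\right)^{n+2k}\frac{V^n}{n!}\,\|S\|_\infty^2. \tag{3}
$$

*In this range, for $k\ge1$, the factor $(3/2)^{2k}$ can be lowered to $\frac94(25/16)^{k-1}$. For arbitrary $V$, the bound holds with $20^k$ in its place.*

Reference [2] states (3) for $V\gg k$ and derives it from the limit $V\to\infty$ at fixed $k$. Our threshold makes that limit quantitative. Some condition is necessary, because (3) is false for $V=2$, as shown below.

***The All-Pairs channel —*** The pairing $\pi$ is uniform in the set $P_V$ of all pairings, with one site left unpaired when $V$ is odd. Thus $|P_{2t-1}|=|P_{2t}|=(2t-1)!!$ and $|P_0|=1$. We call the pairs and the unpaired site *blocks*. The gates are independent, so at fixed $\pi$ both maps in (1) factorize on operators that are products over blocks.

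On a pair, the measurement projects onto $|00\rangle$, onto $|11\rangle$, or onto one of the one-particle states $\frac12(1\pm\mathbf e\cdot\boldsymbol\sigma)$. We use only the isotropy of the axis, $\mathbb E\,e_\mu e_\nu=\delta_{\mu\nu}/3$. This holds for any number-conserving 2-design. It also holds for the three-gate ensemble of Ref. [2], which selects a coordinate axis.

If $O$ acts as $\alpha+\mathbf v\cdot\boldsymbol\sigma$ on the one-particle space, then on that space

$$
\mathcal M_{ij}[O]=\alpha+\tfrac13\mathbf v\cdot\boldsymbol\sigma,
\qquad
\mathcal Q_{ij}[O]=|\alpha|^2+\tfrac13|\mathbf v|^2+\tfrac23\operatorname{Re}(\bar\alpha\mathbf v)\cdot\boldsymbol\sigma. \tag{4}
$$

On diagonal operators, $\mathcal M_{ij}$ therefore swaps the two sites with probability $1/3$. We also obtain

$$
\mathcal M_{ij}[a_i^\dagger a_j]=\tfrac13a_i^\dagger a_j,
\qquad
\mathcal Q_{ij}[a_i^\dagger a_j]\le\tfrac16,
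\qquad
\mathcal Q_{ij}[Z_i]=\tfrac23+\tfrac13Z_iZ_j. \tag{5}
$$

A real function of the particle number of a block is measured exactly. It is fixed by that block's $\mathcal M$ and squared by its $\mathcal Q$.

***Analysis of the Channel —*** Write $S=L\otimes Z_A$. Here $L$ is the product of the $2n$ ladder operators, and $Z_A=\prod_{i\in A}Z_i$ acts on the other $W=V-2n$ sites, with $|A|=k$.

Let $D$ be any diagonal operator on these $W$ sites. Each $\Pi$ has a definite particle number in each block. Hence $\langle L\otimes D\rangle_\Pi=0$ unless $\pi$ matches every $a^\dagger$ with an $a$. This event has probability $f=n!\,|P_W|/|P_V|$, and

$$
\frac1f\le\frac1{n!}\prod_{t=0}^{n-1}(V-2t)\le\frac{V^n}{n!}\,e^{-n(n-1)/V}. \tag{6}
$$

Given such a matching, the remaining sites are paired uniformly. By (5),

$$
\mathcal M[L\otimes D]=\frac f{3^n}\,L\otimes\mathcal M[D],
\qquad
\mathcal Q[L\otimes D]\le\frac f{6^n}\,I\otimes\mathcal Q[D], \tag{7}
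$$

where the maps on the right act on $W$ sites. The same relations hold for fermions (Supp. I B).

On diagonal operators, $\mathcal M_{ij}$ is self-adjoint with eigenvalues $1$ and $1/3$. An average of tensor products of such maps is positive definite, so $\mathcal M$ is invertible on diagonal operators. Every number-conserving matrix unit has the form $L\otimes D$, so (7) proves part 1. It also gives

$$
\mathcal M^{-1}[S]=\frac{3^n}f\,L\otimes\mathcal M^{-1}[Z_A],
\qquad
\|S\|_{\rm s}^2\le\frac{(3/2)^n}f\,\|Z_A\|_{\rm s}^2. \tag{8}
$$

At this point we depart from Ref. [2]. Each $\Pi$ on the $W$ sites has a definite particle number $N$, so $\mathcal M$, $\mathcal M^{-1}$ and $\mathcal Q$ act separately in each number sector. We may therefore work in one sector at a time. This requires no assumption on $\rho$. Within a sector, diagonal operators are functions of the configuration, and the magnetization

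$$
m=\frac1W\sum_jZ_j=1-\frac{2N}W
$$

is a constant in $[-1,1]$.

At fixed $N$, two configurations that agree on $A$ differ by a permutation of the other sites. This gives a locality principle, familiar from the analysis of functions on a slice of the Boolean cube [3]:

> *At fixed $N$, a function that is symmetric in the sites outside $A$ depends only on the occupations in $A$.*

Since $\mathcal M^{-1}$ commutes with permutations, it does not enlarge supports.

***Inverting the Channel —*** Let $N_A$ count the particles in $A$. The function $Z_A=(-1)^{N_A}$ is symmetric both inside and outside $A$, so $\mathcal M^{-1}[Z_A]=g(N_A)$ for some function $g$.

On functions of $N_A$, the channel acts as the matrix $T$ of probabilities that the random swaps change $N_A$ from $r$ to $r'$. Thus

$$
\sum_{r'}T_{rr'}\,g(r')=(-1)^r. \tag{9}
$$

The indices run over the at most $k+1$ values that $N_A$ takes in the sector. The matrix $T$ is invertible because $\mathcal M$ is. Building it (Supp. I A) and solving (9) take $O(k^4)$ operations.

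To process a sample, return zero unless $\pi$ matches the ladder operators. Otherwise, read $N$ from the outcome, solve (9), and return

$$
\hat S=\frac{3^n}f\prod_{\text{ladder pairs }ij}\langle a_i^\dagger a_j\rangle_\Pi\;\sum_rg(r)\,\Pr\nolimits_\Pi[N_A=r]. \tag{10}
$$

The state $\Pi$ is a product over blocks. In it, $N_A$ is a sum of at most $k$ independent variables with values in $\{0,1,2\}$. Convolution gives its distribution in $O(k^2)$ operations. This proves part 2.

***Sample Complexity —*** For $k=0$, Eqs. (6) and (8) already give (3). Suppose that $k\ge1$ and $W\ge64k^2$, and put

$$
\delta=\frac{k^2}{W-2k}\le\frac1{62}.
$$

If each site of $A$ drew its partner independently from the whole system, the channel would send each $Z_i$ to $\frac23Z_i+\frac13m$. Inverting this map suggests the trial inverse

$$
Y_A=\prod_{i\in A}y_i,\qquad y_i=\tfrac32Z_i-\tfrac12m. \tag{11}
$$

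Comparing a fixed-number ensemble with independent sites is a classical idea [4, 5]. Here it takes two short calculations (Supp. II A and II B), which show that in every sector

$$
\mathcal Q[Y_A]\le e^{13\delta}\left(\tfrac{25}{16}\right)^k, \tag{12}
$$

$$
\mathcal M[Y_A]=Z_A+\sum_{B\subseteq A}\epsilon_BZ_B,
\qquad
\sum_B|\epsilon_B|\le\frac{e^{3\delta}}{1-9\delta/8}-1<0.07. \tag{13}
$$

By (2) and (12), $\|\mathcal M[Y_A]\|_{\rm s}\le e^{13/124}(5/4)^k<1.111\,(5/4)^k$.

The error in (13) consists of the very strings we want to bound, so it can be absorbed, as in a Neumann series. Let $R$ be the largest value of $\|Z_B\|_{\rm s}$ in the sector over all $|B|\le k$. It is finite by part 1. The estimates apply to every nonempty set of size at most $k$, and $\|I\|_{\rm s}=1$. The triangle inequality gives

$$
R\le1.111\,(5/4)^k+0.07R.
$$

Therefore

$$
\|Z_A\|_{\rm s}\le\frac65\left(\frac54\right)^k=\frac32\left(\frac54\right)^{k-1}\le\left(\frac32\right)^k. \tag{14}
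$$

Together with (6) and (8), this proves (3) and its sharper form whenever $W\ge64k^2$.

For the remaining cases we use the cruder bound $\|Z_A\|_{\rm s}^2\le20^k$, valid for every $W$ (Supp. II C). By (8), it gives the claim for arbitrary $V$. If $V\ge100k^2$ but $W<64k^2$, then $n>0.18V\ge18k^2$, and so $n(n-1)/V>3k^2>k\ln20$. The exponential in (6) then cancels $20^k$. This completes the proof of the theorem. ∎

The base $25/16$ cannot be lowered. Let $W\to\infty$ at fixed $k$, with $A$ empty and $m\to-1/2$. The partners of the sites of $A$ become independent, so Eq. (S3) gives $\mathcal Q[Y_A]\to(25/16)^k$. The error in (13) tends to zero. Hence $\|Z_A\|_{\rm s}^2\to(25/16)^k$.

***Example with a single $Z$ —*** For even $V$ and $n=0$, the swap rule gives

$$
\mathcal M^{-1}[Z_1]=m+\frac{3(V-1)}{2V-3}\,(Z_1-m). \tag{15}
$$

For one particle on two sites this equals $3Z_1$. By (5), its second moment is $3>9/4$. Thus (3) needs a condition on $V$.

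For large $V$, the operator norm of (15) tends to $2$, although the eigenvalue appearing in it tends to $3/2$. Supplement III of Ref. [2] replaces $\mathcal M^{-1}$ by its largest limiting eigenvalue inside the second moment. This example shows that the replacement cannot be justified outcome by outcome. Equations (12)–(14) reach the claimed bound without it.

***Outlook —*** The All-Pairs guarantees follow from locality at fixed particle number and a product approximation to the inverse. The exponential dependence of the post-processing cost on $n_z$ also disappears.

Other work on number-conserving shadows has concentrated on global orbital rotations of fermions [6]. Their worst-case variances have been bounded by integration over Grassmannians [7, 8]. There is also a general theory for unitaries drawn from a group [9], but the All-Pairs circuits do not form a group. We know of no earlier derivation of (3) besides Ref. [2].

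We have not optimized the threshold. For $V<100k^2$ our general guarantee has $20^k$ in place of $(9/4)^k$, and we leave open exactly which small systems violate (3).

---

# Supplemental Material

## I. Evaluating the estimator

### A. The matrix $T$

Let $p_d$ be the probability that exactly $d$ swaps cross the boundary of $A$. As in Ref. [2], we count pairings by the number $c$ of pairs that cross it:

$$
p_d=\sum_c\binom cd\frac{2^{c-d}}{3^c}\binom kc\binom{W-k}c\,c!\,\frac{|P_{k-c}|\,|P_{W-k-c}|}{|P_W|}. \tag{S1}
$$

The sum runs over $d\le c\le\min(k,W-k)$ such that $k-c$ and $W-k-c$ are not both odd.

Given $d$, the exchanged sites form independent uniform $d$-subsets of $A$ and of its complement. This is a Bernoulli–Laplace urn step. With $h_d(x;r,k)=\binom rx\binom{k-r}{d-x}\big/\binom kd$, we have

$$
T_{rr'}=\sum_{d=0}^{\min(k,W-k)}p_d\sum_{x=0}^dh_d(x;r,k)\,h_d(x+r'-r;\,N-r,\,W-k). \tag{S2}
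$$

The binomials can be tabulated in $O(k^2)$ operations, and each ratio of pairing counts in (S1) cancels to $O(k)$ factors. Each of the $O(k^2)$ entries of $T$ then costs $O(k^2)$ operations.

### B. Spinless fermions

For a given $\pi$, choose a Jordan–Wigner order in which partners are adjacent. The gates, projectors and diagonal operators then take their bosonic form.

If $\pi$ does not match the ladder operators, $L$ changes the particle number of some block, and $\langle LD\rangle_\Pi=0$ as before. Otherwise $L=\pm\prod c_i^\dagger c_j$, with the product taken over matched pairs, and each factor is represented by $a_i^\dagger a_j$.

The sign passes through $\mathcal M$ by linearity and drops out of $\mathcal Q$, so (7) is unchanged. The estimator (10) is multiplied by this sign. It is the parity of a permutation of $2n$ objects and takes $O(n)$ operations to find.

## II. Shadow norm estimates

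We work in a fixed number sector on $W$ sites. Let $\pi(i)$ be the partner of $i$, with $\pi(i)=i$ for an unpaired site.

In parts A and B we reveal $\pi$ one block at a time, always asking for the partner of the first site $i\in A$ not yet covered. This takes at most $k$ steps. The uncovered sites remain uniformly paired, so at each step any given site is $\pi(i)$ with conditional probability at most $1/(W-2k)$.

Suppose each revealed block carries a nonnegative weight whose conditional mean is at most $\lambda$, where $\lambda\ge1$. By successive conditioning, the product of the weights has mean at most $\lambda^k$.

### A. Second moment of the trial inverse

Fix a configuration. The operator $\mathcal Q[Y_A]$ is diagonal, and its value is the mean of a product of block weights. A block inside $A$ has weight $(y_iy_j)^2$ or $y_i^2$, which is at most $16$. A pair with $i\in A$ and $j\notin A$ has weight

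$$
q_{ij}=\tfrac94\mathcal Q_{ij}[Z_i]-\tfrac32m\,\mathcal M_{ij}[Z_i]+\tfrac14m^2
=\tfrac32+\tfrac34Z_iZ_j-mZ_i-\tfrac12mZ_j+\tfrac14m^2.
$$

Being a second moment, this expression is nonnegative for all values $Z_i,Z_j=\pm1$. Averaging it over all $W$ sites $j$ replaces $Z_j$ by $m$:

$$
\frac1W\sum_jq_{ij}=\frac{25}{16}-\frac14\left(m+\frac{Z_i}2\right)^2\le\frac{25}{16}. \tag{S3}
$$

The conditional mean of each weight is therefore at most

$$
\frac{\frac{25}{16}W+16k}{W-2k}\le\frac{25}{16}\left(1+\frac{13\delta}k\right).
$$

Taking the $k$th power proves (12).

### B. Error of the trial inverse

For a function $F$ of the occupations in $A$, let $\|F\|_1$ be the least value of $\sum_B|F_B|$ over expansions $F=\sum_{B\subseteq A}F_BZ_B$ valid in the sector. This norm is submultiplicative. Put $u_j=Z_j-m$. Then $y_i=Z_i+\frac12u_i$, and $\|u_i\|_1\le2$ for $i\in A$.

Let $J=\{i\in A:\pi(i)\in A\}$. The channel fixes the factors of $Y_A$ on blocks inside $A$. For $i\in A\setminus J$, it sends $y_i$ to $Z_i+\frac12u_{\pi(i)}$. Given $J$, these partners are uniformly random distinct sites outside $A$. Hence

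$$
\mathcal M[Y_A]=\mathbb E_J\Bigg[\prod_{i\in J}\big(Z_i+\tfrac12u_i\big)\sum_{B\subseteq A\setminus J}2^{-|B|}\mu_{|B|}\,Z_{A\setminus(J\cup B)}\Bigg],
$$

where $\mu_\ell$ is the average of $u_{j_1}\cdots u_{j_\ell}$ over distinct sites outside $A$, and $\mu_0=1$. By the locality principle, $\mu_\ell$ is a function of the occupations in $A$.

The leading term of this expansion is $Z_A$. Bounding the others and using $\binom k\ell\le k^\ell/\ell!$ gives

$$
\|\mathcal M[Y_A]-Z_A\|_1\le\mathbb E\big[2^{|J|}\big]\sum_{\ell=0}^kt_\ell-1,
\qquad
t_\ell=\frac{(k/2)^\ell}{\ell!}\|\mu_\ell\|_1. \tag{S4}
$$

The quantity $2^{|J|}$ is a product of block weights. These are at most $4$ for blocks inside $A$ and equal to $1$ otherwise. Thus

$$
\mathbb E\,2^{|J|}\le\left(1+\frac{3k}{W-2k}\right)^k\le e^{3\delta}.
$$

To bound the $t_\ell$, sum over the last index in $\mu_{\ell+1}$. The identities $\sum_ju_j=0$ and $u_j^2=1-m^2-2mu_j$ give

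$$
(W-k-\ell)\,\mu_{\ell+1}=\Big(2m\ell-\sum_{i\in A}u_i\Big)\mu_\ell-\ell(1-m^2)\,\mu_{\ell-1}. \tag{S5}
$$

Take norms and set $t_{-1}=0$. For $0\le\ell<k$,

$$
t_{\ell+1}\le\frac1{W-2k}\left[\frac{k(k+\ell)}{\ell+1}\,t_\ell+\frac{k^2}{4(\ell+1)}\,t_{\ell-1}\right]\le\delta\left(t_\ell+\tfrac18t_{\ell-1}\right).
$$

Since $t_0=1$, summing over $\ell$ yields $\sum t_\ell\le1+\frac98\delta\sum t_\ell$. Substitution in (S4) proves (13).

### C. A bound for every system size

Assume $N\le W/2$. Otherwise, use holes in place of particles. Let $\nu_B=\prod_{i\in B}a_i^\dagger a_i$ with $|B|=\ell$. We may take $\ell\le N$, since $\nu_B$ vanishes otherwise. Let a bar denote the uniform average over the sector, and put $p=\overline{\nu_B}$.

Every occupation pattern on $B$ has probability at least $p$. Indeed, in terms of falling factorials, a pattern with $r$ particles has probability

$$
\frac{(N)_r(W-N)_{\ell-r}}{(W)_\ell}\ge\frac{(N)_\ell}{(W)_\ell}=p.
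$$

Let $F=\mathcal M^{-1}[\nu_B]$. The operator $\mathcal Q[F]\ge0$ is diagonal. To see this, expand $F$ in $Z$ strings and apply the polarized form of (4) to each cross term, block by block. By the locality principle, $\mathcal Q[F]$ depends only on the pattern on $B$. Its maximum is therefore at most $1/p$ times its mean, and (1) gives

$$
p\,\|\nu_B\|_{\rm s}^2\le\overline{\mathcal Q[F]}=\overline{F\,\mathcal M[F]}=\overline{\nu_B\,\mathcal M^{-1}[\nu_B]}.
$$

At fixed $\pi$, the maps $\mathcal M_{ij}$ commute and have eigenvalues at least $1/3$. All but at most $\ell$ of them fix every function of the pattern on $B$. Hence $\mathcal M\ge3^{-\ell}$ on this invariant subspace, and the right side above is at most $3^\ell p$. So $\|\nu_B\|_{\rm s}^2\le3^{\ell}$.

Finally, $Z_A=\sum_{B\subseteq A}(-2)^{|B|}\nu_B$, and the triangle inequality gives

$$
\|Z_A\|_{\rm s}^2\le(1+2\sqrt3)^{2k}\le20^k.
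$$
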